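\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{definition*}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Planar Omnidirectional MAVs with No Internal Forces at Any Time: Reachable Poses and a Friction Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ali, Gabellieri and Franchi proposed planar multirotors with propellers on damped passive links, which hover at any orientation without internal forces. We study how far this property extends from hovering to flight, when every thrust stays in a bounded positive interval. With two or more identical passive links at distinct joints, the only hover-to-hover maneuvers free of internal forces are vertical translations. For the three-input vehicle with one passive link, the answer depends on the ratio of the thrust range to the squared joint friction. Above a critical ratio, we construct such a maneuver between any two poses, apart from two singular orientations. Below it, this is impossible. When the ratio is small enough, we determine the reachable poses exactly and find that flight is irreversible. Once the passive joint is below the center of the main body at a hover, it is below it at every later hover, however long and elaborate the maneuver in between.
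\end{abstract}

\section{Introduction}
A Multirotor Aerial Vehicle (MAV) with fixed parallel propellers puts all of its thrust to use, but it can hover only when level. Omnidirectional MAVs remove this restriction; see \cite{Taxonomy} for a classification. Fixed-tilt designs \cite{Tognon,Brescianini} pay for it with \emph{internal forces}, i.e., thrust components that cancel one another. Designs with tilting propellers \cite{Voliro} or gimbaled quadrotors \cite{Yu} reduce this waste, but they have many more inputs than the main body has degrees of freedom.

Ali, Gabellieri and Franchi \cite{Ali} showed that, in the vertical plane, neither price has to be paid at steady state. Their propellers sit on pendulum-like links with viscous friction at the joints. One such link and one actuated link give a vehicle with three inputs whose thrusts are vertical at every hovering pose. Away from two singular orientations, dynamic feedback linearization controls the pose, while the friction damps the zero dynamics. The PenduMAV \cite{PenduMAV} carries the concept over to 3D.

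In both works, the absence of internal forces is a property of the equilibria. It is natural to expect more. A pendulum follows the apparent gravity, so the actuated link could copy the passive one and the vehicle could travel like an ordinary birotor. We call a maneuver \emph{aligned} if it has no internal force at any instant, and we ask which hovering poses can be joined by aligned maneuvers.

We work with the planar model of \cite{Ali} and with thrusts in a bounded positive interval. The results are as follows.
\begin{itemize}
\item With two or more identical passive links at distinct joints, every aligned maneuver is a vertical translation (Prop.~\ref{prop:rigid}).
\item With one passive link, there is a quantity that aligned flight cannot decrease while the joint angle stays in a certain quadrant. It gives an explicit lower bound, tight up to a constant factor, on the misalignment needed to raise the passive joint within that quadrant (Prop.~\ref{prop:impulse}).
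\item The main contribution (Theorem~\ref{thm:main}) concerns the same vehicle and puts no restriction on path or duration. If the friction is small relative to the thrust range, aligned maneuvers connect all nonsingular poses. If it is large enough, we give a necessary and sufficient condition for reachability, and this condition is one-way. For example, a level vehicle that moves sideways can never hover level again.
\end{itemize}

The closest earlier work on the underlying mechanics concerns horizontal two-link arms with a free joint, since our passive link obeys an equation of the same form. Such arms have been controlled by iterative steering \cite{DeLuca} and by using dry friction as a brake \cite{Mahindrakar}. Restrictions on the reachable goals under viscous damping alone are reported in \cite{FreeJoint}. We borrow three ideas. The sum of a momentum and a damping term, which is conserved for cyclic joints, is used in \cite{Chang}. Quadratic drifts of fixed sign are known obstructions to small-time local controllability \cite{Beauchard}. Motion in a linearly uncontrollable direction can be produced by second-order terms \cite{Coron}, as in vibrational control \cite{Bressan}. Our obstruction differs from the small-time ones in that it is global and holds for all durations. We know of no earlier study of flight without internal forces for this class of vehicles.

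Sec.~\ref{sec:model} derives the model and Sec.~\ref{sec:analysis} proves the two propositions. Sec.~\ref{sec:design} states and proves the main theorem. Sec.~\ref{sec:discussion} gives a numerical example and discusses the assumptions.

\section{Dynamic Model}
\label{sec:model}
We identify the vertical plane with $\mathbb{C}$, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and gravity $-ig$. As in \cite{Ali}, a main body carries $N$ links on revolute joints. Each link has mass $m_p$ and central inertia $I_p$, and produces a thrust whose line passes through its joint. There are two kinds of links:
\begin{itemize}
\item \textbf{Passive}: the center of mass (CoM) lies at a distance $c>0$ from the joint, opposite to the thrust direction. The joint has viscous friction coefficient $b>0$.
\item \textbf{Actuated}: the CoM lies at the joint, which is frictionless. A moment input, which we do not bound, orients the link.
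\end{itemize}
Type~1 vehicles have only passive links, while Type~2 vehicles also have an actuated one. We assume that the moment input does not act on the main body. This is exact for the coupled-rotor module of \cite{Ali}, and it holds for the servo option when the rotational inertia of that link is neglected.

Except in Prop.~\ref{prop:rigid}, we consider Type~2 with $N=2$. The main body has mass $m_b$, inertia $I_b$, CoM $P$ and orientation $\phi$. The passive joint is at $P+ae^{i\phi}$ and the actuated joint is at $P-ae^{i\phi}$. Their thrusts are $F_1=f_1e^{i\theta}$ and $F_2=f_2e^{i(\theta+\delta)}$, respectively. We write
\begin{gather*}
q=\theta-\phi,\qquad S=\sin q,\qquad C=\cos q,\\
m=m_b+2m_p,\qquad \ell=m_pc/m,\qquad k=m_pac,\\
I=I_b+2m_pa^2,\qquad J=I_p+m_pc(c-\ell).
\end{gather*}
Since $\ell<c/2$, we have $IJ>k^2$. The thrusts satisfy
\begin{equation}
f_1,f_2\in[f_{\min},f_{\max}],\quad 0<f_{\min}<\tfrac{mg}{2}<f_{\max}.
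\label{eq:limits}
\end{equation}

The CoM of the vehicle is $X=P-\ell e^{i\theta}$. Apart from the decoupled rotation of the actuated link, the Lagrangian is
\[
\tfrac12m|\dot X|^2+\tfrac12I\dot\phi^2+\tfrac12J\dot\theta^2-kC\dot\phi\dot\theta-mg\operatorname{Im}X .
\]
Let $p=J\dot\theta-kC\dot\phi$ be the momentum conjugate to $\theta$, and let $L=p+I\dot\phi-kC\dot\theta$. The Euler-Lagrange equations are
\begin{align}
m\ddot X&=F_1+F_2-img,\label{eq:X}\\
\dot p+b\dot q&=kS\dot\phi\dot\theta+\ell F_\perp,\label{eq:p}\\
\dot L&=a\langle ie^{i\phi},F_1-F_2\rangle+\ell F_\perp,\label{eq:L}
\end{align}
where $F_\perp=f_2\sin\delta$ is the component of $F_2$ normal to $F_1$.

A \emph{hover} is a state with zero velocities and all thrusts pointing up. It is determined by the pose $(P,\phi)$. At a hover, $q=\pi/2-\phi$ and the passive joint is at height $a\sin\phi$ above $P$. A hover is \emph{singular} if $\cos\phi=0$ and \emph{regular} otherwise. The singular orientations are those at which the decoupling matrix of \cite{Ali} loses rank.

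\begin{definition*}[Aligned maneuver]
A maneuver is a motion of finite duration from one hover to another, with measurable thrusts within their limits and with bounded accelerations. It is aligned if the internal force $\sum_j|F_j|-|\sum_jF_j|$ vanishes throughout.
\end{definition*}

Since the thrusts are positive, a maneuver is aligned exactly when they all have the same direction, i.e., $\delta\equiv0$. Any vertical translation can be performed in this way, with $f_1=f_2$.

To describe aligned motion, set $v=\dot q$, $\sigma=a(f_1-f_2)$ and
\[
D=I+J-2kC,\quad A=\frac{J-kC}{D},\quad M=\frac{IJ-k^2C^2}{D}.
\]
These are smooth periodic functions of $q$, with $D,M>0$. The rotational kinetic energy is $\frac12D(\dot\phi+Av)^2+\frac12Mv^2$, so that $L=D(\dot\phi+Av)$ and $p=AL+Mv$. Differentiating this energy in $q$ gives
\[
kS\dot\phi\dot\theta=kSL^2/D^2+A'Lv+\tfrac12M'v^2 .
\]
For $\delta\equiv0$, equations \eqref{eq:p} and \eqref{eq:L} therefore become
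\begin{equation}
\Sigma:\ \left\{
\begin{aligned}
&\dot q=v,\qquad \dot L=S\sigma,\qquad \dot\theta=L/D+(1-A)v,\\
&M\dot v+\tfrac12M'v^2+bv=S\,(kL^2/D^2-A\sigma),
\end{aligned}\right.
\end{equation}
with $|\sigma|\le\bar\sigma:=a(f_{\max}-f_{\min})$. Neither gravity nor the total thrust appears in $\Sigma$.

A \emph{rest state} $(\theta,q)$ of $\Sigma$ is a state with $v=L=0$. By \eqref{eq:p}, a motion of $\Sigma$ from rest at $q_0$ to rest at $q_1$ satisfies
\begin{equation}
b\,(q_1-q_0)=k\int S\,\dot\phi\,\dot\theta\,dt .
\label{eq:drift}
\end{equation}

The system $\Sigma$ is invariant under shifts of $\theta$ and under the reflection $(\theta,q,v,L)\mapsto(\pi-\theta,-q,-v,-L)$. Running a solution $s$ times faster replaces $(b,\sigma)$ by $(sb,s^2\sigma)$. Hence reachability between rest states depends only on $I/J$, $k/J$ and the dimensionless number
\begin{equation}
\Lambda=\frac{a\,(f_{\max}-f_{\min})\,J}{b^2}.
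\end{equation}

\section{Internal Force Analysis}
\label{sec:analysis}
We first show that a second passive link leaves no room for aligned flight. When the links are identical, this covers Type~1 with $N\ge2$, and Type~2 with one actuated link and $N\ge3$.

\begin{prop}
\label{prop:rigid}
Suppose that a vehicle has $N_p\ge2$ identical passive links at distinct joints, any number of actuated links, and positive thrusts. Then $\phi$ is constant and all thrusts are vertical along every aligned maneuver.
\end{prop}
\begin{proof}
All thrusts have a common direction $n=e^{i\theta}$. Passive joint $j$ is at $P_j=X+\ell_*n+d_je^{i\phi}$, where the $d_j\in\mathbb C$ are distinct constants and $\ell_*=N_pm_pc/m<c$, with $m$ the total mass. The moment balance of link $j$ about its joint reads
\[
(I_p+m_pc^2)\ddot\theta+b\dot q=m_pc\,\langle in,\ddot P_j+ig\rangle .
\]
The vector $\ddot X+ig$ is parallel to $n$. With $J_*=I_p+m_pc(c-\ell_*)>0$, we obtain
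\[
J_*\ddot\theta+b\dot q=m_pc\,\langle in,d_j(i\ddot\phi-\dot\phi^2)e^{i\phi}\rangle .
\]
Choose the body frame so that $d_1-d_2$ is real. The equations for $j=1,2$ are then equivalent to
\begin{equation}
C\ddot\phi+S\dot\phi^2=0,\qquad
J_*\ddot\theta+b\dot q=\kappa\,(C\dot\phi^2-S\ddot\phi),
\label{eq:two}
\end{equation}
where $\kappa=-m_pc\operatorname{Im}d_1$.

Suppose that $\dot\phi\not\equiv0$, and let $(t_0,t_1)$ be a maximal interval on which $\dot\phi\ne0$. Then $\dot\phi$ vanishes at both ends. Changing the signs of $\theta,\phi,\kappa$ if necessary, assume $\dot\phi>0$ on it. Let $K$ bound $|\ddot\phi|$. Then $|S|\dot\phi^2\le K|C|$, so $C\ne0$ on the interval. Turning the body frame by $\pi$ if necessary, assume $|q|<\pi/2$ there.

The first equation of \eqref{eq:two} gives $\frac{d}{dt}(1/\dot\phi)=\tan q$. Moreover, $1/\dot\phi\ge1/(K|t-t_j|)$ for $j=0,1$. This forces $q(t_0)=-\pi/2$ and $q(t_1)=\pi/2$. It also forces $\dot q(t_j)=0$, since otherwise $1/\dot\phi$ would grow only logarithmically near $t_j$. Hence $\dot\theta(t_0)=\dot\theta(t_1)=0$.

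The second equation now reads $J_*\ddot\theta+b\dot q=\kappa\dot\phi^2/C$. Integration gives $b\pi=\kappa\int\dot\phi^2/C\,dt$, so $\kappa>0$. But then
\[
J_*\ddot\theta+b\dot\theta=b\dot\phi+\kappa\dot\phi^2/C>0 ,
\]
so $e^{bt/J_*}\dot\theta$ is strictly increasing and cannot vanish at both ends. Therefore $\dot\phi\equiv0$. It follows that $J_*\ddot\theta+b\dot\theta=0$, and so $\theta$ is constant.
\end{proof}

We return to the vehicle with one passive link. On the interval of angles around $\pi/2$ where $J+kC>0$, define
\begin{equation}
V=\frac{p}{J+kC}+B(q),\quad B(q)=\int_{\pi/2}^{q}\frac{b\,ds}{J+k\cos s}.
\end{equation}
We have $(J+kC)\dot\phi\dot\theta+p\,\dot q=J\dot\theta^2+kC\dot\phi^2$. Together with \eqref{eq:p}, this gives the key identity
\begin{equation}
\dot V=\frac{kS\,(J\dot\theta^2+kC\dot\phi^2)}{(J+kC)^2}+\frac{\ell F_\perp}{J+kC}.
\label{eq:V}
\end{equation}
The first term is nonnegative for $0\le q\le\pi/2$. At rest, $V=B(q)$ is increasing in $q$. Aligned maneuvers within this quadrant therefore cannot raise the passive joint. The next result says how much misalignment it takes to do so.

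\begin{prop}
\label{prop:impulse}
Let $0<\phi_0<\phi_1<\pi/2$. Consider the motions that start from a hover with orientation $\phi_0$, keep $q\in[0,\pi/2]$, and reach or converge to a hover with orientation $\phi_1$. Each of them satisfies
\begin{equation}
\int|F_\perp|\,dt\ \ge\ \Pi:=\frac b\ell\int_{\phi_0}^{\phi_1}\frac{J\,d\phi}{J+k\sin\phi}.
\label{eq:Pi}
\end{equation}
The infimum of the left side is at most $b(\phi_1-\phi_0)/\ell\le(1+k/J)\,\Pi$.
\end{prop}
\begin{proof}
By \eqref{eq:V}, $\dot V\ge-\ell|F_\perp|/J$. The total change of $V$ is $-\ell\,\Pi/J$, which proves \eqref{eq:Pi}.

For the upper bound, keep $X$ fixed and let $\phi(t)=\Phi(t/T)$. Here $\Phi$ is smooth and nondecreasing, and equals $\phi_0$ before $0$ and $\phi_1$ after $1$. With $\vartheta=\theta-\pi/2$, we have $F_\perp=-mg\sin\vartheta$, and \eqref{eq:p} becomes
\[
J\ddot\vartheta+b\dot\vartheta+\ell mg\sin\vartheta=b\dot\phi+k(C\ddot\phi+S\dot\phi^2).
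\]
This is an exponentially stable pendulum with forcing $O(1/T)$, so $\vartheta=O(1/T)$. The difference $\vartheta-b\dot\phi/(\ell mg)$ then solves the linearized equation with forcing $O(T^{-2})$. It is thus $O(T^{-2})$ on $[0,T]$, and it decays exponentially afterwards. Hence $\int|F_\perp|\,dt\to b(\phi_1-\phi_0)/\ell$ as $T\to\infty$. Finally, \eqref{eq:X} and \eqref{eq:L} determine the thrusts, and give $f_j=mg/2+O(1/T)$. So the motion is admissible for large $T$.
\end{proof}

\section{Maneuver Design and Reachable Poses}
\label{sec:design}
Prop.~\ref{prop:impulse} leaves open whether the passive joint can be raised by an aligned maneuver that leaves the quadrant. The answer depends on $\Lambda$.

\begin{theorem}
\label{thm:main}
Consider the Type~2 vehicle with $N=2$ under \eqref{eq:limits}. There are constants $0<\Lambda_1\le\Lambda_2<\infty$, depending only on $I/J$ and $k/J$, with the following properties. Let $H_0,H_1$ be hovers with orientations $\phi_0,\phi_1$ that are not vertical translates of each other.
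\begin{enumerate}
\item[(a)] For every $\Lambda$, an aligned maneuver from $H_0$ to $H_1$ exists if
\begin{equation}
\begin{gathered}
\cos\phi_0\cos\phi_1>0,\qquad k\sin\phi_1\ne J,\\
\sin\phi_1<\max\{\sin\phi_0,\,0\}.
\end{gathered}
\label{eq:cond}
\end{equation}
None exists if $H_0$ or $H_1$ is singular.
\item[(b)] If $\Lambda<\Lambda_1$, such a maneuver exists only if \eqref{eq:cond} holds.
\item[(c)] If $\Lambda>\Lambda_2$, such a maneuver exists whenever $H_0$ and $H_1$ are regular. If $\Lambda<\Lambda_2$, this fails for some regular pair.
\end{enumerate}
\end{theorem}

In words, \eqref{eq:cond} says that the passive joint stays on the same side of the main body and, relative to $P$, ends either lower than it started or below level. When $k>J$, one further target height is excluded. It corresponds to the zero $q^*=\arccos(J/k)<\pi/2$ of $A$. When $k\le J$, all mentions of $q^*$ below should be ignored.

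By reflection, we may assume that a regular initial hover has joint angle $q_0\in(0,\pi)$. Then \eqref{eq:cond} is equivalent to
\begin{equation}
\min\{q_0,\pi/2\}<q_1<\pi,\qquad q_1\ne q^* .
\label{eq:condq}
\end{equation}
We first steer $\Sigma$, then add the translation, and finally prove the obstruction.

\subsection{Two elementary motions}
\emph{Coasting.} Let $L=\sigma=0$. Then $\frac d{dt}(\sqrt Mv)=-(b/M)\sqrt Mv$, so $v$ keeps its sign and decays exponentially. The function
\begin{equation}
G=\sqrt{M(q)}\,v+b\int_0^qM(s)^{-1/2}ds
\label{eq:G}
\end{equation}
is constant. Hence $q$, regarded as a real number, converges monotonically to a limit $q_\infty$. This limit is a continuous and strictly increasing function of $G$.

\emph{Pulses.} Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)$. Where $S\neq0$, the input $\sigma=\varepsilon\dot\chi/S$ produces $L=\varepsilon\chi$. Suppose that the system is at rest at an angle $\bar q$ at one end of $[0,1]$. The solution is smooth in $\varepsilon$ and, with the coefficients evaluated at $\bar q$,
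\begin{equation}
M\dot v+bv=
\begin{cases}
-\varepsilon A\dot\chi+O(\varepsilon^2),&A\ne0,\\
\varepsilon^2kS\chi^2/D^2+O(\varepsilon^3),&A=0.
\end{cases}
\label{eq:pulse}
\end{equation}
The second case uses that $v$ and $q-\bar q$ are then $O(\varepsilon^2)$.

\subsection{Maneuvers with small inputs}
\begin{lemma}
\label{lem:small}
Let $\bar\sigma>0$, let $q_0\in(0,\pi)$ and $q_1$ satisfy \eqref{eq:condq}, and let $\theta_0,\dots,\theta_r$ be any angles, $r\ge1$. Then $\Sigma$ can be steered from the rest state $(\theta_0,q_0)$ to the rest state $(\theta_r,q_1)$, passing in order through rest states with $\theta=\theta_1,\dots,\theta_{r-1}$.
\end{lemma}
\begin{proof}
Linearize $\Sigma$ at a rest state with angle $\bar q\in(0,\pi)\setminus\{q^*\}$. For $z=(\theta,L,v)$ this gives
\[
\dot\theta=L/D+(1-A)v,\quad \dot L=S\sigma,\quad M\dot v=-bv-AS\sigma,
\]
which does not involve the deviation of $q$. The left eigenvectors for the eigenvalues $0$ and $-b/M$ are the coordinates $L$ and $v$. The input acts on both, so this system is controllable by the Hautus test.

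On any interval $[0,T_0]$ we can therefore choose three bounded inputs whose linear responses $z(T_0)$ are independent. The end state of $\Sigma$ depends smoothly on the initial state and on the coefficients of any finite combination of inputs. Solving for the three coefficients by the implicit function theorem gives the following moves. All estimates are uniform for initial angles $q$ near $\bar q$.

\emph{Stop.} A small input brings any state close enough to rest at $\bar q$ exactly to rest, at an angle close to $\bar q$.

\emph{Turn.} For small $\alpha$, an input of size $O(\alpha)$ leads from the rest state $(\theta,q)$ to a rest state $(\theta+\alpha,q')$. The velocities are $O(\alpha)$, so \eqref{eq:drift} gives $q'-q=O(\alpha^2)$. Thus $n$ turns of size $\Theta/n$ change $\theta$ by any given $\Theta$, and change $q$ by only $O(1/n)$.

\emph{Shift.} Let $y(t)=y_0(t/T_0)$, where $y_0\ne0$ is smooth, has compact support in $(0,1)$ and has zero mean. The velocities
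\[
\dot\phi=by+J\dot y,\qquad\dot\theta=by+kC\dot y
\]
satisfy $J\ddot\theta-kC\ddot\phi+b(\dot\theta-\dot\phi)=0$, which is the linearization of \eqref{eq:p}. They are therefore the linear response to the input $\sigma_y=\dot L/S$, and this response returns $z$ to its initial value. Hence an input $\varepsilon\sigma_y+O(\varepsilon^2)$ leads from the rest state $(\theta,q)$ to a rest state $(\theta,q')$. By \eqref{eq:drift},
\[
b\,(q'-q)=\varepsilon^2kS\int(b^2y^2+JkC\dot y^2)\,dt+O(\varepsilon^3).
\]
The integral is positive for large $T_0$. If $C<0$, it is negative for small $T_0$. By continuity in $\varepsilon$, we can increase $q$ by any small amount, and we can also decrease it where $C<0$. By compactness, finitely many shifts move $q$ forward across any closed subinterval of $(0,\pi)\setminus\{q^*\}$, and in either direction within $(\pi/2,\pi)$.

We now reach rest at some $q'<q_1$ such that $[q',q_1]\subset(0,\pi)\setminus\{q^*\}$. If $q_1\le q_0$, then $q_1>\pi/2$, and we shift to any $q'\in(\pi/2,q_1)$. If $q_0<q_1$ and $q^*\notin[q_0,q_1]$, we take $q'=q_0$.

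The remaining case is $q_0\le q^*<q_1$. By \eqref{eq:pulse}, a small pulse from rest at $q^*$ ends with $q-q^*$ and $v$ positive and of order $\varepsilon^2$. Coasting then gives $q_\infty\in(q^*,q_1)$. By continuity, the same pulse gives $q_\infty\in(q^*,q_1)$ from every rest angle close enough to $q^*$. We shift to such an angle, apply the pulse, coast for a long time, and stop near $q_\infty$.

From rest at $q'$, we turn to $\theta_1,\dots,\theta_r$ while keeping $q$ close to $q'$. Finally, we shift to $q_1$. Every input used can be made smaller than $\bar\sigma$.
\end{proof}

\subsection{Throwing and catching the passive link}
\begin{lemma}
\label{lem:throw}
Let $q_\circ=3\pi/4$. If $\Lambda$ is large enough, then $\Sigma$ can be steered from rest at $q_\circ$ to rest at every angle $q_1$ (modulo $2\pi$) with $\sin q_1\neq0$.
\end{lemma}
\begin{proof}
By scaling, it suffices to find one pair $(b,\bar\sigma)$ that works for all targets.

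\emph{Throw.} Apply a pulse from rest at $q_\circ$, and regard $b\in[0,1]$ as a parameter. For some $\varepsilon_0>0$, all pulses with $0\le\varepsilon\le\varepsilon_0$ keep $|q-q_\circ|<\pi/8$. Their inputs thus have a common bound $\bar\sigma$.

For $b=0$, equation \eqref{eq:p} gives $p=O(\varepsilon^2)$. To first order, therefore, $\dot\theta=kC\dot\phi/J$ and $L=(I-k^2C^2/J)\dot\phi$. Using \eqref{eq:p} again,
\[
p(1)=\varepsilon^2\frac{Jk^2SC}{(IJ-k^2C^2)^2}\int\chi^2dt+O(\varepsilon^3),
\]
with $S,C$ evaluated at $q_\circ$. Here $SC<0$ and $p(1)=Mv(1)$. After decreasing $\varepsilon_0$, we thus have $v(1)<0$ for $\varepsilon=\varepsilon_0$ and $b=0$. By continuity, $v(1)$ stays below a negative constant for all small $b>0$. If the system coasts after the pulse, then
\[
b\int_{q(1)}^{q_\infty}M^{-1/2}ds=\sqrt{M(q(1))}\,v(1).
\]
Fix $b>0$ so small that $q_\infty<-2\pi$ for $\varepsilon=\varepsilon_0$. For $\varepsilon=0$ we have $q_\infty=q_\circ$. Hence every value $q_\infty\in[-2\pi,0]$ is obtained for some $\varepsilon\in[0,\varepsilon_0]$.

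\emph{Catch.} Let the target satisfy $\sin q_1>0$ or $q_1=-q_\circ$, and represent it in $(-2\pi,0)$. Integrate a small pulse, of amplitude $\varepsilon'$, backward from rest at $q_1$. By \eqref{eq:pulse}, the leading term of $Mv(0)$ is
\[
-\frac{\varepsilon' Ab}{M}\int e^{bt/M}\chi\,dt
\quad\text{or}\quad
-\frac{\varepsilon'^2kS}{D^2}\int e^{bt/M}\chi^2dt,
\]
according to whether $A\ne0$ or $A=0$. In the first case, choose $\varepsilon' A>0$. In the second case, $S>0$. In both cases we obtain a state $(q',v')$ with $L=0$ and $v'<0$, arbitrarily close to rest at $q_1$, which an admissible pulse brings exactly to rest at $q_1$. We take it so close that its coasting limit satisfies $-2\pi<q_\infty'<q'<0$.

Choose the throw with $q_\infty=q'_\infty$. The coast starts at a positive angle, so it passes through $q'$ in finite time. At that instant $v=v'$, because the two states have the same value of $G$. The catching pulse completes the motion.

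To reach a target with $\sin q_1<0$, go first to $-q_\circ$ and then use the reflected construction.
\end{proof}

\subsection{Adding the translation}
Fix $\gamma\in(0,\pi/2)$ such that $mg/\cos\gamma<2f_{\max}$.

\begin{lemma}
\label{lem:trans}
Suppose that $\Sigma$ can be steered from the rest state $(\frac\pi2,q_0)$ to the rest state $(\frac\pi2,q_1)$, passing in order through rest states with $\theta=\frac\pi2+\gamma,\ \frac\pi2-\gamma,\ \frac\pi2+\gamma$. Then an aligned maneuver leads from any hover with $q=q_0$ to any hover with $q=q_1$.
\end{lemma}
\begin{proof}
Realize the given input by $f_{1,2}=(f_{\max}+f_{\min}\pm\sigma/a)/2$. At the three intermediate rest states, insert pauses of lengths $T,2T,T$ with $f_1=f_2$. Let $\tau\in[0,4]$ be the accumulated pause time divided by $T$, and let $n(\tau)$ be the corresponding thrust direction. During the pauses, use the total thrust $m(g/\cos\gamma+u(\tau))$.

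For $u=0$, the acceleration in the pauses is horizontal, with values $-g\tan\gamma$, $g\tan\gamma$, $-g\tan\gamma$. Its integral and its first moment in $\tau$ both vanish. The other phases have fixed duration and bounded acceleration. By \eqref{eq:X}, the final velocity and the displacement are affine in $u$, and
\[
\begin{pmatrix}\dot X_{\rm end}/T\\ \Delta X/T^2\end{pmatrix}
=\int_0^4\begin{pmatrix}n\\(4-\tau)n\end{pmatrix}u\,d\tau
+O\Big(\frac{1+\|u\|_\infty}{T}\Big).
\]
The integral operator maps onto $\mathbb C^2$. Indeed, if $\langle\alpha+(4-\tau)\beta,n(\tau)\rangle\equiv0$, then $\alpha$ and $\beta$ are orthogonal to two independent directions, so both vanish.

Restrict $u$ to a four-dimensional space of bounded functions on which the operator is invertible. For large $T$, we obtain $\dot X_{\rm end}=0$ and any prescribed $\Delta X$ with $\|u\|_\infty=O(1/T)$. The limits \eqref{eq:limits} then hold.
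\end{proof}

\subsection{The obstruction for small $\Lambda$}
In this subsection $I,J,k,b$ are fixed and $\bar\sigma$ is small. The constants $c_j>0$, and those implied by $O(\cdot)$, depend only on $I,J,k,b$. Nothing in $\Sigma$ damps the angular momentum $L$, so we must first show that a weak input cannot build it up over a long time.

\begin{lemma}
\label{lem:bound}
For each $\epsilon>0$ there is $\bar\sigma>0$ such that every solution of $\Sigma$ starting at rest with $q\in(0,\pi)$ satisfies $q\in(0,\pi)$ and $|L|,|v|\le\epsilon$ at all later times, and $|\dot v|\le\epsilon$ almost everywhere.
\end{lemma}
\begin{proof}
Take $\bar\sigma=\lambda^4$ with $\lambda$ small, and put $h=kL^2/D^2-A\sigma$. As long as $|L|\le2\lambda$, we have $|h|\le c_1\lambda^2$. The ratio $\rho=v/S$ starts at zero and satisfies
\[
M\dot\rho=h-b\rho-(MC+\tfrac12M'S)\rho^2 .
\]
For small $\lambda$, the right side points inward at $\rho=\pm2c_1\lambda^2/b$, so $\rho$ stays between these values. Since $\rho=\frac d{dt}\log\tan(q/2)$, the angle remains in $(0,\pi)$. Moreover, $v$ and $\dot v$ are $O(\lambda^2)$.

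It remains to show that $|L|$ never reaches $2\lambda$. Otherwise, let $t_2$ be the first time at which it does, and let $t_1$ be the last earlier time with $|L|=\lambda$. On $[t_1,t_2]$ we have $h\ge c_2\lambda^2$. The function \eqref{eq:G} satisfies $\dot G=Sh/\sqrt M$, and it is $O(1)$ because $0<q<\pi$ and $v$ is small. Hence $\int_{t_1}^{t_2}S\,dt\le c_3/\lambda^2$, and
\[
\lambda\le|L(t_2)-L(t_1)|\le\bar\sigma\int_{t_1}^{t_2}S\,dt\le c_3\lambda^2 .
\]
This is false for small $\lambda$.
\end{proof}

The function $V$ need not be monotone for $q>\pi/2$. We now correct it just beyond this angle, which rules out all excursions from the quadrant at once.

\begin{lemma}
\label{lem:oneway}
Let $\bar\sigma$ be small enough, and let $\Sigma$ move from rest at $q_0\in(0,\pi)$ to rest at $q_1$. Then either \eqref{eq:condq} holds, or $q_1=q_0$ and $\theta$ is constant.
\end{lemma}
\begin{proof}
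Let the motion occupy $[0,T]$, and apply Lemma~\ref{lem:bound} with a small $\epsilon$. Then $0<q<\pi$, and $\dot\theta,\dot\phi=O(\epsilon)$. We must treat the cases $q_1\le\pi/2$ and $q_1=q^*$.

\emph{Targets with $q_1\le\pi/2$.} Fix $x_0\in(0,\pi/3]$ with $kx_0\le J/4$. On the strip $0<q\le\pi/2+x_0$, define
\[
x=\max\{q-\tfrac\pi2,0\},\qquad W=V+\frac{4k^2}{J^2}\,x^2v .
\]
This is a $C^1$ function of the state. Write $W_+=\max\{W,0\}$.

Where $x>0$, we have $S\ge\frac12$, $-x\le C<0$ and $J/2\le J+kC\le J$. Using $\dot\phi^2\le2\dot\theta^2+2v^2$ in \eqref{eq:V}, we get
\[
\dot V\ge\frac{k}{4J}\dot\theta^2-\frac{8k^2}{J^2}xv^2 .
\]
The correction in $W$ cancels the last term, leaving
\begin{equation}
\dot W\ge\frac{k}{4J}\dot\theta^2-\frac{4k^2}{J^2}\,\epsilon\,x^2 .
\label{eq:W1}
\end{equation}
Next, $B(q)\ge bx/J$ and $p=J\dot\theta+O(\epsilon x)$. For small $\epsilon$, this gives $W\ge-2|\dot\theta|+bx/(2J)$, and so
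\begin{equation}
x\le\frac{2J}{b}\,\big(W_++2|\dot\theta|\big).
\label{eq:x}
\end{equation}
Substituting \eqref{eq:x} into \eqref{eq:W1} and taking $\epsilon$ small, we obtain
\begin{equation}
\dot W\ge c_4\,S\dot\theta^2-c_5W_+^2 .
\label{eq:W2}
\end{equation}
Where $x=0$, \eqref{eq:x} is trivial and \eqref{eq:W2} follows directly from \eqref{eq:V}. So both hold on the whole strip.

Let $[t_0,T]$ be the longest final interval on which the motion lies in the strip. We have $W(T)=B(q_1)\le0$. By \eqref{eq:W2}, a positive value of $W$ cannot fall to zero in finite time, so $W\le0$ on $[t_0,T]$. Then \eqref{eq:x} gives $x=O(\epsilon)<x_0$ on this interval, which forces $t_0=0$. Integrating \eqref{eq:W2} yields
\[
B(q_1)-B(q_0)\ge c_4\int_0^TS\dot\theta^2dt .
\]
Thus either $q_1>q_0$, or $q_1=q_0$ and $\theta$ is constant.

\emph{The target $q_1=q^*$.} The deviation $\xi=q-q^*$ satisfies
\begin{gather*}
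\ddot\xi+\mu\dot\xi+\nu\xi=kSL^2/(MD^2),\\
\mu=\frac{b+\frac12M'v}{M},\qquad \nu=\frac{\sigma S}{M}\,\frac{A(q)}{q-q^*}.
\end{gather*}
The last quotient is bounded because $A(q^*)=0$. Put $\mu_0=b/(2\max M)$. For small $\bar\sigma$, we have $\mu\ge\mu_0$ and $|\nu|\le\mu_0^2/8$. The solution of
\[
\dot\zeta=-\zeta^2-\mu\zeta-\nu,\qquad\zeta(0)=0,
\]
then stays in $[-\mu_0/2,\mu_0/2]$, since the right side points inward at both ends. The function $\eta=\dot\xi-\zeta\xi$ satisfies
\[
\dot\eta+(\mu+\zeta)\eta=kSL^2/(MD^2)\ge0,
\]
and $\eta(0)=\eta(T)=0$. An integrating factor shows that $L\equiv0$. Then $\sigma=0$ almost everywhere, and the system never leaves its initial rest state.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
(a) Under \eqref{eq:cond}, the maneuver is given by Lemmas~\ref{lem:small} and~\ref{lem:trans}. A rest state with $S=0$ is an equilibrium of $\Sigma$ for every input. By uniqueness of solutions, it can be neither left nor reached in finite time. An aligned maneuver that starts or ends at a singular hover is therefore a vertical translation.

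(b) Let $\Lambda_1$ correspond to the bound $\bar\sigma$ of Lemma~\ref{lem:oneway}. If \eqref{eq:cond} fails, that lemma shows that the thrust is vertical throughout and that $\phi_1=\phi_0$. Then $H_1$ is a vertical translate of $H_0$, which was excluded.

(c) Let $\Lambda_2$ be the infimum of those $\Lambda$ for which the conclusion of Lemma~\ref{lem:throw} holds. It is finite by that lemma, and it is at least $\Lambda_1$ by Lemma~\ref{lem:oneway}. For $\Lambda<\Lambda_2$, some regular orientation cannot be reached from $q_\circ$.

For $\Lambda>\Lambda_2$, the conclusion of Lemma~\ref{lem:throw} holds, because raising $\bar\sigma$ only adds motions. Take a motion from rest at $q_\circ$ to rest at $q_1$, and let $\Theta$ be its change in $\theta$. By Lemma~\ref{lem:small}, we can steer from $(\frac\pi2,q_0)$ to $(\frac\pi2-\Theta,q_\circ)$ through the three rest states required in Lemma~\ref{lem:trans}. Concatenate the two motions and apply Lemma~\ref{lem:trans}.\hfill$\square$

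\section{Numerical Example and Discussion}
\label{sec:discussion}
\subsection{Size of the unavoidable misalignment}
Take the nominal values in Table~I of \cite{Ali}, in SI units: $m_b=5$, $m_p=2$, $a=c=0.5$, $b=0.9$ and $I_p=1.86\times10^{-3}$. Then $\ell=1/9$, $k=0.5$ and $J\approx0.391$. To raise the passive joint from $\phi_0=30^\circ$ to $\phi_1=60^\circ$ with $q\in[0,\pi/2]$, every controller must apply a transverse impulse of at least $\Pi\approx2.25\,\mathrm{N\,s}$. A slow rotation uses about $4.24\,\mathrm{N\,s}$. By Theorem~\ref{thm:main}(a), the reverse reorientation needs none.

The wasted thrust is quadratic in the misalignment. Indeed,
\[
f_1+f_2-|F_1+F_2|\ge\frac{f_1f_2(1-\cos\delta)}{f_1+f_2}\ge\frac{f_{\min}}{4f_{\max}^2}F_\perp^2 .
\]
By the Cauchy-Schwarz inequality, a maneuver of duration $T$ as in Prop.~\ref{prop:impulse} wastes an impulse of at least $f_{\min}\Pi^2/(4f_{\max}^2T)$. Slow flight makes this waste small, but it cannot remove it.

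\subsection{A vehicle with two inputs}
In aligned flight, the moment input serves only to keep the links parallel. It can be replaced by an ideal passive transmission between the two joints. This changes $J$ to $J+I_p$ and leaves the form of $\Sigma$ intact. For $\Lambda>\Lambda_2$, two propellers and no other actuator then suffice to fly between any two regular hovers with no internal force at any time. This is a statement about reachability, and not about tracking arbitrary pose trajectories.

\subsection{Assumptions and limitations}
The condition $f_{\min}>0$ matters. If one propeller may be switched off, the internal force vanishes whatever the direction of the other.

We placed no bound on the moment of the actuated link. Such a bound cannot affect the impossibility results. It does not affect Theorem~\ref{thm:main}(a) either, since the angular accelerations in Lemma~\ref{lem:small} can be made arbitrarily small. Those in Lemma~\ref{lem:throw} are bounded uniformly in the target and scale as $b^2$. All regular hovers therefore remain connected under any positive moment bound once $b$ is small enough, although the threshold may change.

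We have not computed $\Lambda_1$ or $\Lambda_2$, and we do not classify the reachable poses for $\Lambda_1\le\Lambda\le\Lambda_2$. The maneuvers are open-loop, and they may be long and need a large workspace.

\section{Conclusion}
We examined whether the planar MAVs of \cite{Ali} can avoid internal forces in flight as well as at rest. With several identical passive links at distinct joints, they can do so only in vertical motion. With one passive link, they can do so between all regular poses if the joint friction is small relative to the thrust range. If the friction is large enough, the damping that stabilizes the zero dynamics also makes aligned flight irreversible, and \eqref{eq:cond} describes exactly what remains reachable. The value of the threshold and the corresponding question for the 3D vehicle of \cite{PenduMAV} remain open.

\begin{thebibliography}{99}
\bibitem{Taxonomy} M. Hamandi, F. Usai, Q. Sabl\'e, N. Staub, M. Tognon, and A. Franchi, ``Design of multirotor aerial vehicles: A taxonomy based on input allocation,'' \emph{Int. J. Robot. Res.}, vol.~40, no.~8--9, pp.~1015--1044, 2021.
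\bibitem{Tognon} M. Tognon and A. Franchi, ``Omnidirectional aerial vehicles with unidirectional thrusters: Theory, optimal design, and control,'' \emph{IEEE Robot. Autom. Lett.}, vol.~3, no.~3, 2018.
\bibitem{Brescianini} D. Brescianini and R. D'Andrea, ``Design, modeling and control of an omni-directional aerial vehicle,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2016, pp.~3261--3266.
\bibitem{Voliro} M. Kamel \emph{et al.}, ``The Voliro omniorientational hexacopter: An agile and maneuverable tiltable-rotor aerial vehicle,'' \emph{IEEE Robot. Autom. Mag.}, vol.~25, no.~4, 2018.
\bibitem{Yu} P. Yu, Y. Su, M. J. Gerber, L. Ruan, and T.-C. Tsao, ``An over-actuated multi-rotor aerial vehicle with unconstrained attitude angles and high thrust efficiencies,'' \emph{IEEE Robot. Autom. Lett.}, vol.~6, no.~4, 2021.
\bibitem{Ali} A. Ali, C. Gabellieri, and A. Franchi, ``A control theoretic study on omnidirectional MAVs with minimum number of actuators and no internal forces at any orientation,'' arXiv:2410.12434, 2024.
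\bibitem{PenduMAV} A. Ali, Q. Sabl\'e, C. Gabellieri, and A. Franchi, ``The PenduMAV: A six-input omnidirectional MAV without internal forces -- Design, dynamics, and SE(3) control,'' arXiv:2510.15071, 2025.
\bibitem{DeLuca} A. De Luca, R. Mattone, and G. Oriolo, ``Stabilization of an underactuated planar 2R manipulator,'' \emph{Int. J. Robust Nonlinear Control}, vol.~10, pp.~181--198, 2000.
\bibitem{Mahindrakar} A. D. Mahindrakar, S. Rao, and R. N. Banavar, ``Point-to-point control of a 2R planar horizontal underactuated manipulator,'' \emph{Mech. Mach. Theory}, vol.~41, 2006.
\bibitem{FreeJoint} ``Dynamic characteristics and control of two-link arm with free joint,'' KoreaScience article JAKO200011922270800, 2000.
\bibitem{Chang} D. E. Chang and S. Jeon, ``On the damping-induced self-recovery phenomenon in mechanical systems with several unactuated cyclic variables,'' arXiv:1302.2109, 2013.
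\bibitem{Beauchard} K. Beauchard and F. Marbach, ``Quadratic obstructions to small-time local controllability for scalar-input systems,'' \emph{J. Differential Equations}, vol.~264, 2018.
\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}. American Mathematical Society, 2007.
\bibitem{Bressan} A. Bressan and F. Rampazzo, ``Moving constraints as stabilizing controls in classical mechanics,'' \emph{Arch. Ration. Mech. Anal.}, vol.~196, 2010.
\end{thebibliography}
\end{document}
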